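\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rms}[1]{\|#1\|_{\mathbb{E}}}

\begin{document}
\title{Seeking Generalized Nash Equilibria Before Most Players Wake Up: Large Asynchronous Games With Monotone Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many players an asynchronous algorithm must hear from in order to approximate the variational generalized Nash equilibrium of a game with coupled affine inequality constraints. Players wake on independent Poisson clocks, read a common time, and broadcast to everyone with bounded delay. Each cost is a private strongly convex term plus an interaction term whose pseudogradient is monotone and Lipschitz on the whole space. No aggregative structure, symmetry or statistical model is assumed. We construct an algorithm that ends with a public forecast, from which every player, heard or not, obtains its decision by one gradient evaluation and one local minimization. In its running time, each player's mean waiting time is weighted by that player's influence. For $m$ equal clocks and no delay, three regimes appear. If each player affects each interaction gradient, its own included, by $O(1/m)$, then relative root-mean-square error $\epsilon$ costs $\Theta(\kappa_0^2/\epsilon^2+\alpha^2/\epsilon^4)$ activations, where $\kappa_0$ is the condition number and $\alpha$ is a normalized multiplier bound. This number does not grow with $m$. If only the total influence of each player is $O(1/\sqrt m)$, the optimal number has order $\sqrt m$. If the interaction is not monotone, order $m$ activations can be necessary even in a strongly monotone game. The lower bounds assume large $m$, small $\epsilon$, and $\kappa_0$ above an absolute constant. They hold for all randomized algorithms, even if an activated player discloses all of its data.
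\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} demand response and market competition, many selfish players share a limited resource. The usual solution concept is the generalized Nash equilibrium (GNE), and the players must find it although their costs and constraints are private. Asynchronous algorithms are meant to spare them from waiting for one another. This paper studies how far that aim can be taken, and in particular whether every player has to be heard at all.

\subsection{Literature Review}

Asynchronous GNE seeking algorithms were developed in \cite{YiPavel,Cenedese} on the basis of the ARock framework \cite{ARock}. Our starting point is the work of Li \emph{et al.} \cite{Li}, who treat coupled inequality constraints with Poisson clocks and bounded delays. They prove almost sure convergence, and their experiments show that performance improves with the smallest activation probability. In their scheme a player's relaxation factor is inversely proportional to its activation probability, and the common scale is limited by the smallest probability. The slowest clock therefore sets the pace for everyone. No rate is given for the asynchronous scheme, and it is left open whether this dependence belongs to the method or to the problem.

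Rates are known for randomized block methods for variational inequalities \cite{Jelassi,Kotsalis,Diakonikolas,NguyenTrung}. These methods produce a full decision profile, so they must visit essentially all $m$ blocks. For example, the strongly monotone bound of \cite{Diakonikolas} contains an additive term $m$. The cost of a fixed delay in a centralized oracle model was determined in \cite{Censor}.

Sampling few participants is known to suffice in several structured problems. Dual prices of a linear program can be learned from a random sample of its columns \cite{Devanur,Agrawal}. The minimum of a dense quadratic function can be estimated from a submatrix of constant size \cite{Hayashi}. Graphon games approximate sampled network games in which players respond to a linear aggregate \cite{Parise}, and mean-field subsampling is used in cooperative learning \cite{Anand}. These results rely on linearity, aggregation or homogeneity. Games defined only by small mutual influence were studied in \cite{Azrieli}, with attention to the existence of approximate pure equilibria. We know of no earlier result that approximates the equilibrium of a general nonlinear game of this kind from a vanishing fraction of its players.

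\subsection{Contribution Statements}

Our upper bounds assume strongly convex private costs, a globally monotone and Lipschitz interaction, a common time, and broadcasts that reach all players. The contributions are as follows.

(1) We give a polling algorithm, POLL\_GNE, and bound its running time for arbitrary clock rates and bounded delays (Theorem~\ref{thm:upper}). The leading term is $\max_i w_i/\zeta_i$. Here $\zeta_i$ is the clock rate of player $i$, and $w_i$ measures its influence relative to the target accuracy. The bound has no separate term $1/\min_i\zeta_i$. The key step is an inequality showing that monotonicity makes equilibria insensitive to large, independent, mean-zero errors in the announced decisions (Lemma~\ref{lem:stab}).

(2) The weight $w_i$ is a sum of three terms. For small error and sufficiently many players, each term is necessary for every algorithm as long as it is at most one (Theorem~\ref{thm:lower}). For the term that measures a player's effect on its own gradient, the proof hides an error-correcting code in a smooth convex potential.

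(3) For large games with equal clocks and no delay, these bounds give the optimal number of activations in two regimes, where it has order $1$ and $\sqrt m$ respectively (Corollary~\ref{cor:large}). Strong monotonicity of the whole game does not suffice for either bound (Theorem~\ref{thm:nonmon}).

We use several established tools: inverse-probability weighting \cite{HT}, proximal point iterations \cite{Rockafellar}, and a leave-one-out argument in the spirit of \cite{Bousquet}. Our recursion resembles recursive sampling for matrix approximation \cite{Cohen}. The lower bounds use Le Cam's method \cite{Tsybakov}, random sets that are hard to test as in \cite{GGR}, and the $1.5$-entmax function \cite{Peters}.

\subsection{Organization}

Section~\ref{sec:game} states the model, and Section~\ref{sec:alg} presents the algorithm. Section~\ref{sec:conv} contains the upper and lower bounds. Section~\ref{sec:perf} evaluates them for large games, and Section~\ref{sec:concl} concludes. Longer proofs are in the appendices.

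\subsection{Notations}

Norms are Euclidean for vectors and spectral for matrices. For a random vector $X$, put $\rms{X}=(\E\|X\|^2)^{1/2}$. An \emph{$i$-vector} is a block vector that vanishes outside block $i$. We write $N_\Omega$ for the normal cone of $\Omega$, $t_+=\max\{t,0\}$, and TV for total variation distance. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

Two standard facts \cite{BC} are used. If $B$ is maximal monotone and $\theta$-strongly monotone, then $B^{-1}$ is everywhere defined, single-valued and $1/\theta$-Lipschitz. Adding an everywhere defined continuous monotone map to $B$ preserves both hypotheses.

\section{Game Formulation and Development}\label{sec:game}

Player $i\in\{1,\dots,m\}$ chooses $x_i\in\R^{n_i}$ to solve
\begin{equation}\label{game}
\min_{x_i\in\Omega_i}\ g_i(x_i)+\phi_i(x_i,x_{-i})\quad\text{subject to } Ax\le b,
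\end{equation}
where $A=[A_1\ \cdots\ A_m]$ and $b=\sum_i b_i\in\R^q$. The data $(g_i,\phi_i,\Omega_i,A_i,b_i)$ are private to player $i$. The origin represents a publicly known initial profile. We call $G(x)=\mathrm{col}\{\nabla_{x_i}\phi_i(x)\}_{i=1}^m$ the \emph{interaction}.

\begin{assumption}\label{as:game}
(i) Each $\Omega_i$ is nonempty, closed and convex, and each $g_i:\R^{n_i}\to\R$ is $\mu$-strongly convex. (ii) $G$ is monotone and $L$-Lipschitz on the whole space. (iii) There are $\ell_i>0$ and $h_i\in[0,\ell_i]$ such that, for every $x$ and every $i$-vector $e$,
\begin{equation}\label{influence}
\begin{aligned}
\|G(x+e)-G(x)\|&\le \ell_i\|e\|,\\
\ip{G(x+e)-G(x)}{e}&\le h_i\|e\|^2 .
\end{aligned}
\end{equation}
\end{assumption}

\begin{remark}
Part (iii) only names constants, since $h_i=\ell_i=L$ is always admissible. We call $\ell_i$ the \emph{influence} and $h_i$ the \emph{self-curvature} of player $i$. Any game whose pseudogradient is $\mu$-strongly monotone and Lipschitz on the whole space has the above form with $g_i=\mu\|x_i\|^2/2$. Separable curvature of any size can be placed in $g_i$, where it does not count toward $h_i$.
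\end{remark}

\subsection{Practical Scenarios}

We say that the players are \emph{small} if, for all $i,j$ (including $i=j$), all $x$ and all $j$-vectors $e$,
\begin{equation}\label{small}
\|G_i(x+e)-G_i(x)\|\le (L/m)\|e\|.
\end{equation}
Then $G$ is $L$-Lipschitz, and \eqref{influence} holds with $\ell_i=L/\sqrt m$ and $h_i=L/m$. The ratio $L/\mu$ may be large, so best responses need not be contractive.

\emph{1) Large markets}: Consider Cournot competition or demand response as in \cite{Li}, with a price that is affine in the average decision $\bar x$. Then $\phi_i=\ip{P\bar x+P_0}{x_i}$ with $P$ symmetric positive semidefinite. The interaction $G_i=P\bar x+P_0+Px_i/m$ is monotone and satisfies \eqref{small} with $L=2\|P\|$.

\emph{2) Rivalry with a shared risk}: Let $W_{ij}=-W_{ji}^{\rm T}$ and $\|W_{ij}\|\le1$. Let $\mathcal S$ be any finite set of scenarios $s=(s_1,\dots,s_m)$ with $\|s_j\|\le1$, and put
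\[
\phi_i=\frac1m\sum_{j\ne i}\ip{x_i}{W_{ij}x_j}+m\ln\sum_{s\in\mathcal S}e^{\ip{s}{x}/m}.
\]
The interaction is a skew linear map plus the gradient of a convex function. It is nonlinear and monotone, and it satisfies \eqref{small} with $L=2$.

\subsection{Variational Inequality Formulation}

Put $B_i=\partial g_i+N_{\Omega_i}$. A profile $x^*$ is a variational GNE \cite{FFP} if, for a common multiplier $u^*$,
\begin{equation}\label{kkt}
\begin{aligned}
0&\in B_i(x_i^*)+G_i(x^*)+A_i^{\rm T}u^*,\qquad i=1,\dots,m,\\
0&\in N_{\R^q_+}(u^*)+b-Ax^*.
\end{aligned}
\end{equation}
Strong monotonicity makes $x^*$ unique.

\begin{assumption}\label{as:kkt}
System \eqref{kkt} has a solution with $\|x^*\|\le R$ and $\|u^*\|\le U$, where $R>0$. There are $a_i>0$ with $\|A_i\|\le a_i$ and $\sum_i\|b_i\|^2/a_i^2\le R^2$.
\end{assumption}

A game without a coupled constraint is given $U=0$.

\subsection{Asynchronous Model}

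\begin{assumption}\label{as:clock}
Player $i$ is activated by a Poisson clock whose rate $\zeta_i>0$ it knows. The clocks are independent. Computation is instantaneous, and a player can broadcast only when activated. Each broadcast reaches the buffer of every player within time $\tau\ge0$. All players can read a common time.
\end{assumption}

The clocks, the buffers and instantaneous computation follow \cite{Li}. The common time and the delivery of messages to all players are additional requirements.

\begin{definition}\label{def:acc}
An algorithm has \emph{accuracy} $\epsilon$ and (deterministic) \emph{deadline} $T$ if each player $i$ can compute some $\hat x_i\in\Omega_i$ from its own data and its buffer at time $T$, so that $\rms{\hat x-x^*}\le\epsilon R$.
\end{definition}

A sleeping player performs this last computation when it next wakes. It sends nothing, and nobody waits for it. The \emph{weight} of player $i$ at accuracy $\epsilon$ is
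\begin{equation}\label{weight}
w_i=\underbrace{\frac{\ell_i^2}{\mu^2\epsilon^2}}_{w_i^{(1)}}
+\underbrace{\frac{h_i}{\mu\epsilon^2}}_{w_i^{(2)}}
+\underbrace{\frac{a_i^2U^2}{\mu^2R^2\epsilon^4}}_{w_i^{(3)}} .
\end{equation}

\section{Distributed Algorithm for Seeking GNE}\label{sec:alg}

\subsection{Extended Operators}

Fix $\epsilon\in(0,1]$, and put $\delta_0=\epsilon/4$ and $\rho=U/(\delta_0R)$. We append a block $v_0\in\R^q$, which represents the multiplier $\rho v_0$. This block is omitted if $U=0$. For $v=(v_0,x)$ define
\[
\hat G(v)=\big(-\rho Ax,\ G(x)+\rho A^{\rm T}v_0\big).
\]
The map $\hat G$ is monotone and $\hat L$-Lipschitz with $\hat L=L+\rho\|A\|$. For $i\ge1$ it satisfies \eqref{influence} with constants $\hat\ell_i=(\ell_i^2+\rho^2a_i^2)^{1/2}$ and $h_i$. Put
\begin{equation}\label{HL}
H=\max_{i\ge1}\frac{2h_i}{\mu\zeta_i},\qquad
\Lambda=\max_{i\ge1}\frac{\hat\ell_i^2}{\mu^2\zeta_i}.
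\end{equation}
The players are given the numbers $\epsilon,\mu,\rho,\hat L,H,\Lambda$ and $\tau$.

For a maximal monotone and strongly monotone $B$, let $d(v,B)$ be the unique solution $d$ of
\begin{equation}\label{defd}
0\in\hat G(v+d)+B(d).
\end{equation}
We call $B^{-1}(-\hat G(z))$ the \emph{response} to a forecast $z$. If $B$ is block separable and $z$ is public, each player can compute its own block of the response. The algorithm looks for a public $z$ whose response is close to $d(v,B)$. The forecast itself may be far from $v+d(v,B)$.

\subsection{Polls}

Let $s$ be a vector whose block $s_0$ is public and whose block $s_i$ can be computed by player $i$. The operation $\mathrm{Poll}(s,t)$ opens a time window of length $t$. At its first activation in the window, if there is one, player $i$ computes $s_i$ and broadcasts $s_i/p_i$ and $A_is_i/p_i$, where $p_i=1-e^{-\zeta_it}$. A pause of length $\tau$ follows the window.

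The result is the public vector with block $0$ equal to $s_0$, block $i$ equal to $s_i/p_i$ for the players who spoke, and all other blocks zero. Given the history before the window, the error $\xi=\mathrm{Poll}(s,t)-s$ has independent mean-zero blocks, $\xi_0=0$, and
\begin{equation}\label{var}
\E\|\xi_i\|^2=\frac{\|s_i\|^2}{e^{\zeta_it}-1}\le\frac{\|s_i\|^2}{\zeta_it}.
\end{equation}

\subsection{Asynchronous Algorithm}

Fix a public integer $r\ge2$, and put $\theta_j=\mu r^j$ and $\omega=1-1/(4r)$. Algorithm~\ref{alg:fore} treats a problem of modulus $\theta_j$ by proximal steps. Each step is a problem of modulus $\theta_{j+1}$, which is treated recursively. Algorithm~\ref{alg:main} starts the recursion.

\begin{algorithm}
\caption{$\mathrm{Forecast}(j,v,B,\delta)$}\label{alg:fore}
\begin{algorithmic}[1]
\REQUIRE A public $v$, an accuracy $\delta\in(0,1)$, and a block-separable, maximal, $\theta_j$-strongly monotone $B$.
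\STATE If $\theta_j\ge\hat L/\delta$, return $v$.
\STATE Set $K=\lceil2r\ln(6r/\delta)\rceil$, $v^0=v$ and $d^0=0$.
\FOR{$k=0,\dots,K$}
\STATE \textbf{Prediction phase:}\\
$B^k(s)=B(d^k+s)+(r-1)\theta_js$\\
$z^k=\mathrm{Forecast}(j+1,v^k,B^k,1/(8r))$
\STATE \textbf{Update phase:}\\
$s^k=(B^k)^{-1}(-\hat G(z^k))$, \quad $d^{k+1}=d^k+s^k$
\STATE \textbf{Transmission phase} (only if $k<K$):\\
$\nu_k=\min\{1,\delta\omega^{-k}\}/(16r)$\\
$t_k=(Hr^{-j}+\Lambda r^{-2j})/\nu_k^2$\\
$v^{k+1}=v^k+\mathrm{Poll}(s^k,t_k)$
\ENDFOR
\STATE Return $z^K$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}
\caption{POLL\_GNE}\label{alg:main}
\begin{algorithmic}[1]
\STATE Open a window of length $\Lambda/\delta_0^2$, followed by a pause $\tau$. Each player activated in it broadcasts $b_i/p_i$ once. Let $\hat b$ be the sum of these messages.
\STATE Set $B_0(v_0)=N_{\R^q_+}(v_0)+\mu v_0+\rho\hat b$ and $B=B_0\times B_1\times\dots\times B_m$.
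\STATE Compute $z=\mathrm{Forecast}(0,0,B,\delta_0)$.
\STATE The decision of player $i$ is\\
$\hat x_i=\arg\min_{x_i\in\Omega_i}\{g_i(x_i)+\ip{\hat G_i(z)}{x_i}\}$.
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:impl}
The timetable of windows is deterministic, and a window closes whether or not anyone has spoken. The vectors $v^k$ and $z^k$ are sums of poll results and are therefore public. Block $0$ of every vector is public as well, because the messages include the products with $A_i$.

The blocks $s_i^k$ and $d_i^k$ are defined for all players, but they are computed only on demand. A player that wakes in a window reconstructs them from its buffer, for the calls that are currently open and starting with the outermost one. Each $s_i^k$ costs one evaluation of $\nabla_{x_i}\phi_i$ and one minimization of $g_i$ plus a quadratic over $\Omega_i$. A finished call matters only through the public forecast that it returned.
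\end{remark}

\section{Convergence Results}\label{sec:conv}

\subsection{Convergence of POLL\_GNE}

In a short window, the poll error is much larger than the vector being polled. Lipschitz continuity is of no use at that scale, and $\hat G$ is nonlinear, so the error does not average out in $\hat G$. Monotonicity gives the following substitute.

\begin{lemma}\label{lem:stab}
Let Assumptions \ref{as:game} and \ref{as:kkt} hold, and let $B$ be maximal and $\theta$-strongly monotone. Let $\xi$ be a bounded random vector with independent mean-zero blocks and $\xi_0=0$. Then, for every $v$,
\[
\E\|d(v+\xi,B)-d(v,B)\|^2\le\sum_{i=1}^m\Big(\frac{2h_i}{\theta}+\frac{\hat\ell_i^2}{\theta^2}\Big)\E\|\xi_i\|^2 .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:stab}.
\end{proof}

The next two lemmas bound the error and the duration of the recursion. An error made by an inner call is corrected by the later proximal steps of its caller. For this reason the same inner accuracy serves at every depth.

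\begin{lemma}\label{lem:fore}
Let Assumptions \ref{as:game}--\ref{as:clock} hold. For admissible inputs, the output $z$ of $\mathrm{Forecast}(j,v,B,\delta)$ satisfies, conditionally on the history before the call,
\[
\rms{B^{-1}(-\hat G(z))-d(v,B)}\le\delta\|d(v,B)\|.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:fore}.
\end{proof}

Define the extended condition number
\[
\kappa=1+\frac L\mu+\frac{\|A\|U}{\mu R\epsilon}.
\]

\begin{lemma}\label{lem:time}
For each $\gamma\in(0,1/2]$ there are $r$ and $C_\gamma$, depending only on $\gamma$, such that Algorithm~\ref{alg:main} lasts at most
\[
C_\gamma\Big[\frac{H+\Lambda}{\epsilon^2}+\kappa^\gamma(H+\kappa\tau)\ln\frac2\epsilon\Big].
\]
Each broadcast needs at most $C_\gamma\ln(2\kappa/\epsilon)$ local gradient evaluations and minimizations.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:time}.
\end{proof}

\begin{theorem}\label{thm:upper}
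Let Assumptions \ref{as:game}--\ref{as:clock} hold, and let $\epsilon\in(0,1]$ and $\gamma\in(0,1/2]$. With $r$ from Lemma~\ref{lem:time}, POLL\_GNE has accuracy $\epsilon$ and deadline
\begin{equation}\label{main}
T\le C_\gamma\Big[\max_i\frac{w_i}{\zeta_i}+\kappa^\gamma\Big(\max_i\frac{h_i}{\mu\zeta_i}+\kappa\tau\Big)\ln\frac2\epsilon\Big],
\end{equation}
where $C_\gamma$ depends only on $\gamma$.
\end{theorem}
\begin{proof}
By \eqref{weight} and \eqref{HL}, $(H+\Lambda)/\epsilon^2\le C\max_iw_i/\zeta_i$. Hence \eqref{main} follows from Lemma~\ref{lem:time}.

For the accuracy, let $\hat v=d(0,B)$ with $B$ from Algorithm~\ref{alg:main}. If $U=0$, then $\hat v=x^*$ and Lemma~\ref{lem:fore} gives the claim. Otherwise let $v^*=(u^*/\rho,x^*)$, so that $\|v_0^*\|\le\delta_0R$. By \eqref{kkt},
\[
\big(\mu v_0^*+\rho(\hat b-b),\,0\big)\in\hat G(v^*)+B(v^*).
\]
Strong monotonicity gives $\|\hat v-v^*\|\le\delta_0R+\rho\|\hat b-b\|/\mu$. By independence, the computation in \eqref{var}, and Assumption~\ref{as:kkt},
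\[
\frac{\rho^2}{\mu^2}\E\|\hat b-b\|^2\le\frac{\delta_0^2}{\Lambda}\sum_i\frac{\rho^2a_i^2}{\mu^2\zeta_i}\cdot\frac{\|b_i\|^2}{a_i^2}\le\delta_0^2R^2 .
\]
Thus $\rms{\hat v-v^*}\le2\delta_0R$ and $\rms{\hat v}\le(1+3\delta_0)R\le2R$. The decisions $\hat x_i$ are the blocks $i\ge1$ of $B^{-1}(-\hat G(z))$. Applying Lemma~\ref{lem:fore} conditionally on $\hat b$ yields
\[
\rms{\hat x-x^*}\le\delta_0\rms{\hat v}+2\delta_0R\le\epsilon R.\qedhere
\]
\end{proof}

\subsection{Lower Bounds for All Algorithms}

Here all players have scalar decisions, the same clock rate $\zeta$, and the same constants $\ell,h,a$. We give the algorithm extra power. There is no delay, and the complete data of a player become public at its first activation. Each player is then disclosed by time $T$ independently, with probability $p=1-e^{-\zeta T}\le\zeta T$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C$ with the following property. Let $0<\epsilon\le c$ and $L\ge3\mu$. Suppose that a randomized algorithm has accuracy $\epsilon$ and deadline $T$ on all games that satisfy Assumptions \ref{as:game} and \ref{as:kkt} with the given constants. Put $\bar w^{(j)}=\min\{1,w^{(j)}\}$. Then
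\begin{enumerate}
\item[(i)] $\zeta T\ge c\,\bar w^{(1)}$ if $m\,\bar w^{(1)}\ge C$;
\item[(ii)] $\zeta T\ge c\,\bar w^{(2)}$ if $m\min\{1,h^2/\mu^2\}\ge C$;
\item[(iii)] $\zeta T\ge c\,\bar w^{(3)}$ if $m\,\epsilon^2\bar w^{(3)}\ge C$.
\end{enumerate}
Part (i) uses only skew linear interactions with entries bounded by $\ell/\sqrt m$ in absolute value, and part (ii) uses only potential games. Neither uses a coupled constraint. Part (iii) uses $G=0$ and one coupled constraint.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Part (ii) rests on two lemmas. The first provides a code whose words cannot be recognized from few coordinates. The second provides a convex function that recognizes them, although each single coordinate has little influence on its gradient.

\begin{lemma}\label{lem:code}
Let $k\ge576$ and $n\ge20k$ be integers. There are words $\sigma^1,\dots,\sigma^N\in\{\pm1\}^n$ and distributions $P_0,P_1$ on $\{\pm1\}^n$ with these properties.
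\begin{enumerate}
\item[(a)] Any matrix whose columns are at most $k$ of the words, with distinct indices, has norm at most $8\sqrt n$.
\item[(b)] $P_1$ is supported on the words. Every $\vartheta$ in the support of $P_0$ has $\ip{\sigma^s}{\vartheta}\le n/2$ for all $s$.
\item[(c)] Let $S$ contain each coordinate independently with probability $p\le1/(16k)$. The laws of $(S,\vartheta_S)$ under $\vartheta\sim P_0$ and under $\vartheta\sim P_1$ are within TV distance $1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:code}.
\end{proof}

\begin{lemma}\label{lem:det}
In the setting of Lemma~\ref{lem:code}, there is a convex $\psi:\R^n\to\R$ with Lipschitz gradient and these properties.
\begin{enumerate}
\item[(a)] $|\partial_j\psi|\le1/\sqrt n$ for every $j$.
\item[(b)] Almost everywhere, $\|\nabla^2\psi\|\le131$ and each column of $\nabla^2\psi$ has norm at most $33/\sqrt n+32/k$.
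\item[(c)] $\psi(6\vartheta/\sqrt n)$ is at least $5$ on the support of $P_1$ and at most $3$ on the support of $P_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:det}.
\end{proof}

The last result shows why monotonicity is required of the interaction itself.

\begin{theorem}\label{thm:nonmon}
Let $\epsilon\le1/24$ and $m\ge C$. Consider the games without a coupled constraint in which $g_i=\mu x_i^2/2$, the sets $\Omega_i$ are compact and convex, $\|x^*\|\le R$, condition \eqref{small} holds with $L=2\mu$, and the full pseudogradient $\mu x+G(x)$ is $\mu/2$-strongly monotone. Here $G$ need not be monotone. Every randomized algorithm with accuracy $\epsilon$ on these games has $\zeta T\ge c$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\subsection{Discussions}

\emph{1) The cost of a slow clock}: Theorem~\ref{thm:lower} remains valid if further players with arbitrary clocks are added, since they can be given fixed, decoupled data. It therefore applies to each type in a heterogeneous population. Suppose that $\tau=0$, that all $w_i\le1$, and that each type meets the hypotheses of Theorem~\ref{thm:lower} for the nonzero terms of its weight. Since $\ln(2/\epsilon)\le\epsilon^{-2}$, the optimal deadline $T^*$ satisfies
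\[
c\max_i\frac{w_i}{\zeta_i}\le T^*\le C_\gamma\kappa^\gamma\max_i\frac{w_i}{\zeta_i}
\]
for every $\gamma\in(0,1/2]$. In this regime a slow player delays the others only in proportion to its weight.

\emph{2) Scope}: The error is measured over the whole population and is not bounded player by player. The local constraints hold exactly, while the coupled constraint holds up to $\|A\|\epsilon R$ in root mean square. Forecasts generally lie outside $\prod_i\Omega_i$, which is why Assumption~\ref{as:game} is global. The method is intended for $w_i\le1$. At much higher accuracy every player must be heard anyway. We do not claim that the delay term in \eqref{main} is optimal, and the constants $C_\gamma$ are large.

\section{Performance Evaluation for Large Games}\label{sec:perf}

The evaluation in this section is analytical. Take equal clocks, $\tau=0$, $a_i=a$ and $R=\bar R\sqrt m$, so that $\bar R$ bounds the root-mean-square decision. Put
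\[
\kappa_0=L/\mu,\qquad\alpha=aU/(\mu\bar R).
\]
For a class of games, let $\mathcal N$ be the infimum of $m\zeta T$ over all algorithms with accuracy $\epsilon$ on that class. It is the optimal expected number of activations before the deadline.

\begin{corollary}\label{cor:large}
Fix $\kappa_0\ge C$, $0<\epsilon\le c$ and $\alpha\ge0$. For all sufficiently large $m$, the following hold with absolute implied constants.
\begin{enumerate}
\item[(a)] For games that satisfy Assumptions \ref{as:game}, \ref{as:kkt} and \eqref{small},
\[
\mathcal N=\Theta\big(\kappa_0^2/\epsilon^2+\alpha^2/\epsilon^4\big).
\]
\item[(b)] For games without a coupled constraint that satisfy Assumptions \ref{as:game} and \ref{as:kkt} with $h_i=\ell_i=L/\sqrt m$, and for $\epsilon\le1/\kappa_0$,
\[
\mathcal N=\Theta\big(\kappa_0\sqrt m/\epsilon^2\big).
\]
\item[(c)] For the games of Theorem~\ref{thm:nonmon}, $\mathcal N\ge cm$.
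\end{enumerate}
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:upper} with $\gamma=1/2$. Since $\|A\|\le a\sqrt m$, we have $\kappa\le1+\kappa_0+\alpha/\epsilon$.

In (a), $mw_i=(\kappa_0^2+\kappa_0)/\epsilon^2+\alpha^2/\epsilon^4$. The second term of \eqref{main} contributes $\kappa^{1/2}\kappa_0\ln(2/\epsilon)\le\kappa^2/\epsilon^2$, which is at most of the same order. Theorem~\ref{thm:lower}(i) gives $\mathcal N\ge c\kappa_0^2/\epsilon^2$. If $\alpha^2\ge C\epsilon^2$, part (iii) gives $\mathcal N\ge c\alpha^2/\epsilon^4$. Otherwise $\alpha^2/\epsilon^4\le C/\epsilon^2$, which the first bound covers. The games used in both parts satisfy \eqref{small}.

In (b), $mw_i=(\kappa_0^2+\kappa_0\sqrt m)/\epsilon^2$. The second term of \eqref{main} contributes $\kappa^{1/2}\kappa_0\sqrt m\ln(2/\epsilon)$, which is at most $C\kappa_0\sqrt m/\epsilon^2$ because $\kappa\le2/\epsilon$. Theorem~\ref{thm:lower}(ii) applies because $mh^2/\mu^2=\kappa_0^2$.

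Part (c) restates Theorem~\ref{thm:nonmon}.
\end{proof}

In case (a) the number of activations does not depend on $m$, on the dimensions $n_i$, or on the number of constraints. For fixed $\kappa_0,\alpha,\epsilon$, the deadline is $O(1/(m\zeta))$. A single synchronous round, which waits for all clocks, takes expected time at least $(\ln m)/\zeta$.

\begin{remark}
Suppose that each player must commit irrevocably at its very first activation. Players who first wake after $T$ use $\hat x_i$. The others still take part in the polls, but they commit to the point of $\Omega_i$ nearest to the origin, which is within $\|x_i^*\|$ of $x_i^*$. The mean-square error is then at most $(\epsilon^2+\zeta T)R^2$. In cases (a) and (b), $\zeta T\to0$ as $m\to\infty$, so one move per player suffices.
\end{remark}

\section{Conclusion}\label{sec:concl}

With strongly convex private costs, a globally monotone interaction and small players, an approximate GNE can be found after hearing a number of players that does not grow with the population. The algorithm needs a common time and broadcast communication. Lower bounds show that, in sufficiently large games, influence, self-curvature and the coupled constraint each carry an unavoidable cost. It remains open whether the common time can be dispensed with, and whether the factor $\kappa^\gamma$ in \eqref{main} can be removed.

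\appendices

\section{Proof of Lemma \ref{lem:stab}}\label{app:stab}

Write $d(v)=d(v,B)$ and $Y(v)=\hat G(v+d(v))$, so that $-Y(v)\in B(d(v))$. For two points $v,v'$, put $D=d(v')-d(v)$ and $Z=Y(v')-Y(v)$. Strong monotonicity of $B$ gives
\begin{equation}\label{s1}
\ip{Z}{D}\le-\theta\|D\|^2 .
\end{equation}
Monotonicity of $\hat G$ gives $\ip{Z}{v'-v+D}\ge0$. Therefore
\begin{equation}\label{s2}
\theta\|d(v')-d(v)\|^2\le\ip{Y(v')-Y(v)}{v'-v}.
\end{equation}

Now let $v'=v+e$ for an $i$-vector $e$ with $i\ge1$. Put $z=v+d(v)$ and $g=\hat G(z+2e)-\hat G(z)$. Then $\|g\|\le2\hat\ell_i\|e\|$ and $\ip{g}{e}\le2h_i\|e\|^2$. Monotonicity between the points $z+e+D$ and $z+2e$ reads $\ip{Z-g}{D-e}\ge0$. Together with \eqref{s1}, this gives
\begin{align}
\ip{Z}{e}&\le\ip{Z}{D}-\ip{g}{D}+\ip{g}{e}\notag\\
&\le-\theta\|D\|^2+2\hat\ell_i\|e\|\|D\|+2h_i\|e\|^2\notag\\
&\le(\hat\ell_i^2/\theta+2h_i)\|e\|^2.\label{s3}
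\end{align}
This holds at every base point $v$.

Let $\xi^i$ be the $i$-vector with block $\xi_i$. It has mean zero and is independent of $\xi-\xi^i$. Hence $\E\ip{Y(v)}{\xi^i}=0$ and $\E\ip{Y(v+\xi-\xi^i)}{\xi^i}=0$. By \eqref{s2},
\begin{multline*}
\theta\,\E\|d(v+\xi)-d(v)\|^2\\
\le\sum_{i=1}^m\E\ip{Y(v+\xi)-Y(v+\xi-\xi^i)}{\xi^i}.
\end{multline*}
Apply \eqref{s3} to each term and divide by $\theta$.\hfill$\square$

\section{Proof of Lemma \ref{lem:fore}}\label{app:fore}

The recursion is finite because $\theta_j$ grows geometrically. We argue by induction, starting from the innermost calls. Write $\theta=\theta_j$ and $d_*=d(v,B)$.

Suppose first that $\theta\ge\hat L/\delta$, so that $z=v$. Since $d_*=B^{-1}(-\hat G(v+d_*))$, the error is at most $\hat L\|d_*\|/\theta\le\delta\|d_*\|$.

Otherwise put $\lambda=(r-1)\theta$ and define
\[
d_*^k=d(v^k-d^k,B),\quad e^k=d^k-d_*^k,\quad \bar s^k=d(v^k,B^k).
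\]
Then $d_*^0=d_*$ and $\|e^0\|=\|d_*\|$. The operator $B^k$ is block separable, maximal and $\theta_{j+1}$-strongly monotone, so the inner calls are admissible.

\emph{Exact step.} The point $d_*^k$ is the zero of the $\theta$-strongly monotone operator $M_k(d)=\hat G(v^k-d^k+d)+B(d)$. By \eqref{defd}, $-\lambda\bar s^k\in M_k(d^k+\bar s^k)$. Hence
\[
-\lambda\ip{\bar s^k}{e^k+\bar s^k}\ge\theta\|e^k+\bar s^k\|^2 .
\]
This implies $\ip{\bar s^k}{e^k+\bar s^k}\le0$ and $\lambda\ip{e^k}{e^k+\bar s^k}\ge r\theta\|e^k+\bar s^k\|^2$. Consequently
\begin{equation}\label{f1}
\|\bar s^k\|\le\|e^k\|,\qquad\|e^k+\bar s^k\|\le(1-1/r)\|e^k\|.
\end{equation}

\emph{Inner call.} Apply the induction hypothesis conditionally on the history before that call, and use \eqref{f1}. We obtain
\begin{equation}\label{f2}
\rms{s^k-\bar s^k}\le\frac{\rms{e^k}}{8r},\qquad\rms{s^k}\le2\rms{e^k}.
\end{equation}

\emph{Poll.} For $k<K$ we have $v^{k+1}-d^{k+1}=v^k-d^k+\xi$, where $\xi=\mathrm{Poll}(s^k,t_k)-s^k$. The vectors $v^k,d^k,s^k$ are determined before the window opens, and the clocks have independent increments. So Lemma~\ref{lem:stab} and \eqref{var} apply conditionally. By \eqref{HL}, for every $i$,
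\[
\Big(\frac{2h_i}{\theta}+\frac{\hat\ell_i^2}{\theta^2}\Big)\frac1{\zeta_it_k}\le\frac{Hr^{-j}+\Lambda r^{-2j}}{t_k}=\nu_k^2 .
\]
It follows that
\begin{equation}\label{f3}
\rms{d_*^{k+1}-d_*^k}\le\nu_k\rms{s^k}\le2\nu_k\rms{e^k}.
\end{equation}

\emph{Contraction.} We have
\[
e^{k+1}=(e^k+\bar s^k)+(s^k-\bar s^k)-(d_*^{k+1}-d_*^k).
\]
Since $\nu_k\le1/(16r)$, inequalities \eqref{f1}--\eqref{f3} give
\[
\rms{e^{k+1}}\le\Big(1-\frac3{4r}\Big)\rms{e^k}\le\omega^2\rms{e^k}.
\]
Thus $\rms{e^k}\le\omega^{2k}\|d_*\|$. Using $\nu_k\le\delta\omega^{-k}/(16r)$ in \eqref{f3},
\begin{equation}\label{f4}
\rms{d_*^K-d_*}\le\frac{\delta}{8r}\sum_{k\ge0}\omega^k\|d_*\|=\frac\delta2\|d_*\|.
\end{equation}

\emph{Output.} Let $\hat d=B^{-1}(-\hat G(z^K))$. The definition of $s^K$ gives $d^K+s^K=B^{-1}(-\hat G(z^K)-\lambda s^K)$. Hence $\|\hat d-d^K-s^K\|\le(r-1)\|s^K\|$, and so $\|\hat d-d^K\|\le r\|s^K\|$. By \eqref{f2} and the choice of $K$,
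\[
\rms{\hat d-d_*^K}\le(2r+1)\rms{e^K}\le3re^{-K/(2r)}\|d_*\|\le\frac\delta2\|d_*\|.
\]
Adding \eqref{f4} completes the induction.\hfill$\square$

\section{Proof of Lemma \ref{lem:time}}\label{app:time}

Let $K_0=\lceil2r\ln(6r/\delta_0)\rceil$ and $K_1=\lceil2r\ln(48r^2)\rceil$ be the loop bounds at level $0$ and at the deeper levels. Choose $r$ so large that $K_1+1\le r^{1+\gamma}$. Then $K_0+1\le C_\gamma\ln(2/\epsilon)$.

In a call with accuracy $\delta$,
\[
\sum_{k<K}\nu_k^{-2}\le256r^2\sum_{k<K}\big(1+\omega^{2k}/\delta^2\big)\le C_\gamma/\delta^2 .
\]
So the initial window and the polls at level $0$, with their pauses, last at most $C_\gamma(H+\Lambda)/\epsilon^2+(K_0+1)\tau$.

At level $j\ge1$ there are at most $(K_0+1)r^{(1+\gamma)j}$ calls. The polls made directly by one such call last at most $C_\gamma(Hr^{-j}+\Lambda r^{-2j}+\tau)$. The call makes polls only if $r^j<8r\hat L/\mu\le32r\kappa$. The deeper levels therefore last at most
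\begin{multline*}
C_\gamma\ln\frac2\epsilon\sum_{j\ge1:\ r^j<32r\kappa}\big(Hr^{\gamma j}+\Lambda r^{(\gamma-1)j}+\tau r^{(1+\gamma)j}\big)\\
\le C_\gamma\big(\kappa^\gamma H+\Lambda+\kappa^{1+\gamma}\tau\big)\ln\frac2\epsilon .
\end{multline*}
Since $\ln(2/\epsilon)\le\epsilon^{-2}$, the bound on the duration follows.

By Remark~\ref{rem:impl}, a broadcasting player reconstructs at most $K_0+1$ steps at level $0$. It reconstructs at most $K_1+1$ steps at each of at most $\log_r(32r\kappa)$ further levels. This gives the bound on the work.\hfill$\square$

\section{Proof of Lemma \ref{lem:code}}\label{app:code}

Draw $N=\lfloor e^{n/k}\rfloor$ independent uniform words.

There are at most $N^k\le e^n$ nonempty index sets of size at most $k$. Fix one, and let $V$ be the corresponding matrix. The norm of $V$ is at most twice the maximum of $u^{\rm T}Vu'$ over $1/4$-nets of the two unit spheres, and these nets can be chosen with at most $9^n$ and $9^k$ points \cite[Ch.~4]{Vershynin}. Each $u^{\rm T}Vu'$ is a sum of independent signs whose squared coefficients add to one. By Hoeffding's inequality it exceeds $4\sqrt n$ with probability at most $e^{-8n}$. So (a) fails with probability at most $e^n81^ne^{-8n}\le e^{-2n}$.

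Let $P_1$ be the law of a word with uniformly chosen index, and let $P_u$ be uniform on $\{\pm1\}^n$. We prove (c) for $p=1/(16k)$. Smaller $p$ follow, because discarding coordinates at random cannot increase TV distance.

For a fixed $S$, the frequency of each pattern on $S$ among the words has mean $2^{-|S|}$ and variance at most $2^{-|S|}/N$. So the marginals of $P_1$ and $P_u$ on $S$ have expected TV distance at most $\frac12(2^{|S|}/N)^{1/2}$. This is below $1/100$ when $|S|\le n/(2k)$, because $n/k\ge20$. By Markov's inequality, $|S|>n/(2k)$ has probability at most $1/8$.

The laws of $(S,\vartheta_S)$ under $P_1$ and $P_u$ thus have expected TV distance at most $1/8+1/100\le1/7$. This distance exceeds $3/7$ with probability at most $1/3$. Fix words for which it is at most $3/7$ and (a) holds.

Finally, let $P_0$ be $P_u$ conditioned on the event that $\ip{\sigma^s}{\vartheta}\le n/2$ for all $s$. By Hoeffding's inequality this event fails with probability at most $Ne^{-n/8}\le1/14$. Then (b) holds, and (c) follows from $3/7+1/14=1/2$.\hfill$\square$

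\section{Proof of Lemma \ref{lem:det}}\label{app:det}

Define the Huber function
\[
Q(x)=\max_{\|v\|_\infty\le1/\sqrt n}\Big\{\ip{v}{x}-\frac k{64}\|v\|^2\Big\}.
\]
Its $j$th partial derivative is $32x_j/k$ clipped to $[-1/\sqrt n,1/\sqrt n]$, and $Q(x)\le16\|x\|^2/k$. Put $z_0(x)=2+Q(x)$, and $z_s(x)=\ip{\sigma^s}{x}/\sqrt n$ for $1\le s\le N$. Let
\[
\psi(x)=\max_\pi\sum_{s=0}^N\Big(\pi_sz_s(x)-\frac23\pi_s^{3/2}\Big),
\]
where $\pi$ ranges over probability vectors. Then $\psi$ is convex and
\[
\max_sz_s-2/3\le\psi\le\max_sz_s .
\]

At $x=6\vartheta/\sqrt n$ we have $z_0\le2+576/k\le3$. If $\vartheta$ is a word, some $z_s$ equals $6$. If $\vartheta$ is in the support of $P_0$, all $z_s$ are at most $3$. This proves (c).

The unique maximizer is $\pi_s=\eta_s^2$, where $\eta_s=(z_s-\lambda)_+$ and $\lambda$ is determined by $\sum_s\eta_s^2=1$. By the implicit function theorem, $\lambda$ and $\pi$ are continuously differentiable in $z$, with
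\[
{\rm d}\lambda=\frac{\sum_s\eta_s\,{\rm d}z_s}{\sum_s\eta_s},\qquad
{\rm d}\pi_s=2\eta_s({\rm d}z_s-{\rm d}\lambda).
\]
Put $v_s=\nabla z_s$. All entries of these vectors have absolute value at most $1/\sqrt n$. The gradient $\nabla\psi=\sum_s\pi_sv_s$ is locally Lipschitz and satisfies (a). With $\bar v=\sum_s\eta_sv_s/\sum_s\eta_s$, we have almost everywhere
\begin{equation}\label{hess}
\nabla^2\psi=2\sum_s\eta_sv_s(v_s-\bar v)^{\rm T}+\pi_0\nabla^2Q .
\end{equation}

We claim that fewer than $k$ indices $s\ge1$ have $\eta_s>0$. Since $\eta_0\le1$, each such index satisfies $z_s>\lambda\ge z_0-1=1+Q(x)$. Suppose that there are $k$ of them, and let $v$ be the average of their vectors $v_s$. Then $\ip{v}{x}>1+Q(x)$. But $\|v\|_\infty\le1/\sqrt n$, and $\|v\|^2\le64/k$ by Lemma~\ref{lem:code}(a). The definition of $Q$ gives $Q(x)\ge\ip{v}{x}-1$, a contradiction.

Let $V$ have as columns the vectors $v_s$ with $\eta_s>0$. By the claim, Lemma~\ref{lem:code}(a) and $\|v_0\|\le1$, we have $\|V\|^2\le65$. The first term of \eqref{hess} equals $2\sum_s\eta_s(v_s-\bar v)(v_s-\bar v)^{\rm T}$. It lies between $0$ and $2\sum_s\eta_sv_sv_s^{\rm T}\preceq2VV^{\rm T}$, so its norm is at most $130$.

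The $j$th column of that term is $2Vf$, where $f_s=\eta_s(v_{s,j}-\bar v_j)$. Since $\sum_s\eta_s^2=1$, we have $\|f\|\le2/\sqrt n$. So the column has norm at most $4\sqrt{65/n}\le33/\sqrt n$. The second term of \eqref{hess} is diagonal with entries in $[0,32/k]$. This proves (b), and hence $\nabla\psi$ is Lipschitz.\hfill$\square$

\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:nonmon}}\label{app:lower}

In every instance, $g_i$ is $\mu/2$ times the squared decision. There are $n$ \emph{senders}, with profile $x$ and singleton local sets. There are $n'$ \emph{receivers}, with profile $y$ and local sets $[-R,R]$. Any other player has $\Omega_i=\{0\}$ and takes no part in the interaction or the constraint. Let $e\in\R^{n'}$ have all entries $1/\sqrt{n'}$.

Each construction gives two distributions on games, in which only the senders' data vary. The receivers' equilibrium profile is $y^0$ under the first and $y^1$ under the second, and $\|y^1-y^0\|\ge3\epsilon R$.

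Suppose that the two laws of the disclosed data are within TV distance $1/2$. The receivers' output $\hat y$ depends only on these data and on independent randomness, so its two laws are also within distance $1/2$. We always have $\|\hat y-y^0\|^2+\|\hat y-y^1\|^2\ge\|y^1-y^0\|^2/2$. Integrating against the common part of the two laws shows that the average of the two risks is at least
\[
\|y^1-y^0\|^2/8>\epsilon^2R^2 .
\]
This contradicts accuracy $\epsilon$. \emph{Hence the TV distance of the disclosed data must exceed $1/2$.}

Replacing each cost $f$ by $s^2f(\cdot/s)$ and each $\Omega_i$ by $s\Omega_i$ preserves $\mu,L,\ell,h$. Without a coupled constraint we may therefore choose the value of $R$.

\emph{Theorem~\ref{thm:lower}(i).} Let $n=\lceil75/w^{(1)}\rceil$ and $n'=\lfloor m/2\rfloor\ge m/3$. The hypothesis ensures $n+n'\le m$. Put $\beta=5\epsilon\mu/\sqrt{nn'}$, so that $\beta\le\ell/\sqrt m$. Receiver $i$ has $\phi_i=\beta y_i\sum_jx_j$, and sender $j$ has $\phi_j=-\beta x_j\sum_iy_i$. The interaction is skew, with norm $5\epsilon\mu\le L$, influence at most $\ell$, and zero self-curvature.

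Under hypothesis $\iota\in\{0,1\}$, every sender is fixed at $\iota R/\sqrt{2n}$. Then $y^\iota=-5\iota\epsilon Re/\sqrt2$, and the equilibrium has norm at most $R$ for $\epsilon\le1/5$. The disclosed data differ only if some sender is activated, which has probability at most $np$. Hence $p>1/(2n)\ge c\bar w^{(1)}$.

\emph{Theorem~\ref{thm:lower}(ii).} Let $n=n'=\lfloor m/2\rfloor$ and $k=\lceil25600/\bar w^{(2)}\rceil$. Since $\bar w^{(2)}\ge\min\{1,h^2/\mu^2\}$, the hypothesis ensures $n\ge20k$ and $n\ge16\mu^2/h^2$. Take $\psi$ from Lemma~\ref{lem:det}. Put $R=\sqrt{37}$ and $\beta=20\epsilon$, where $\beta\le1/12$ if $c$ is small. Let $\chi$ be a function with $\chi'(t)=\min\{1,t_+\}$. Every sender and receiver has the interaction cost
\[
\Phi(x,y)=\mu\beta^2\chi\big(\psi(x)-3+\ip{e}{y}/\beta\big).
\]
This function is convex, because $\psi$ is convex and $\chi$ is convex and nondecreasing. So $G=\nabla\Phi$ is monotone.

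Put $g=(\beta\nabla\psi,e)$. Almost everywhere,
\[
\nabla^2\Phi=\mu\chi''gg^{\rm T}+\mu\beta^2\chi'\,\mathrm{blkdiag}\{\nabla^2\psi,0\}.
\]
Here $\|g\|^2\le2$, and the entries of $g$ have absolute value at most $1/\sqrt n$. By Lemma~\ref{lem:det}, $\|\nabla^2\Phi\|\le\mu(2+131\beta^2)\le3\mu\le L$. Each column has norm at most
\[
\mu\Big(\frac{\sqrt2+33\beta^2}{\sqrt n}+\frac{32\beta^2}{k}\Big)\le\frac{2\mu}{\sqrt n}+\frac{\mu\epsilon^2\bar w^{(2)}}2\le h .
\]
Since $\nabla\Phi$ is locally Lipschitz, these bounds give Assumption~\ref{as:game} with $h_i=\ell_i=h$, and $h\le\ell$.

Under hypothesis $\iota$, draw $\vartheta\sim P_\iota$ and fix the senders at $x=6\vartheta/\sqrt n$. The receivers' stationarity condition is
\[
y=-\beta\chi'\big(\psi(x)-3+\ip{e}{y}/\beta\big)e .
\]
By Lemma~\ref{lem:det}(c), it is solved by $y^0=0$ and by $y^1=-\beta e$, respectively. The equilibrium has norm at most $R$, and $\|y^1-y^0\|=20\epsilon\ge3\epsilon R$. The disclosed data amount to $(S,\vartheta_S)$, where $S$ is the set of activated senders. Lemma~\ref{lem:code}(c) forces $p>1/(16k)\ge c\bar w^{(2)}$.

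\emph{Theorem~\ref{thm:lower}(iii).} Let $n=\lceil81/w^{(3)}\rceil$ and $n'=\lceil n/(9\epsilon^2)\rceil$. The hypothesis ensures $n+n'\le m$. Take $G=0$. Each receiver has $b_i=0$ and $A_i=-a\sqrt n/(3\epsilon\sqrt{n'})$, so $|A_i|\le a$. Each sender is fixed at $0$ and has $A_j=0$. Under hypothesis $\iota\in\{0,1\}$ it has $b_j=-\iota aR/\sqrt n$, so $\sum_jb_j^2/a^2\le R^2$.

The coupled constraint reads $\ip{e}{y}\ge3\iota\epsilon R$. Thus $y^\iota=3\iota\epsilon Re$, with multiplier
\[
u^*=9\iota\mu\epsilon^2R/(a\sqrt n)\le U .
\]
As in part (i), $p>1/(2n)\ge c\bar w^{(3)}$. Since $p\le\zeta T$, Theorem~\ref{thm:lower} is proved.

\emph{Theorem~\ref{thm:nonmon}.} Let $n=n'=\lfloor m/2\rfloor$ and $R=2$, and apply Lemma~\ref{lem:code} with $k=576$. Put
\[
\Psi(x)=\Big(\max_s\ip{\sigma^s}{x}/\sqrt n-\tfrac12\Big)_+ .
\]
Senders have $\phi_j=0$, and receiver $i$ has $\phi_i=\mu y_i\Psi(x)/(2\sqrt n)$. The function $\Psi$ is $1$-Lipschitz, and it is $1/\sqrt n$-Lipschitz in each coordinate. So \eqref{small} holds with $L=2\mu$. Moreover $G$ is $\mu/2$-Lipschitz, so the full pseudogradient is $\mu/2$-strongly monotone.

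Under hypothesis $\iota$, draw $\vartheta\sim P_\iota$ and fix the senders at $\vartheta/\sqrt n$. Then $y^0=0$ and $y^1=-e/4$. The equilibrium has norm at most $R$, and $1/4\ge3\epsilon R$. Lemma~\ref{lem:code}(c) forces $\zeta T\ge p>1/(16\cdot576)$.\hfill$\square$

\end{document}
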